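\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\err}{\mathbf{err}}
\newcommand{\acc}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title{Game of Coding: Coded Polynomial Computing at Constant Rate with a Single Honest Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The game of coding allows a data collector (DC) to outsource an approximate computation to $N$ nodes of which only one is honest. This guarantee has been established for repetition coding, where $N$ nodes deliver the throughput of one. We show that it extends to codes of constant rate. We consider the evaluation of a homogeneous polynomial of degree $p$ on many inputs. The nodes work on complex linear combinations of the inputs, honest evaluations have error at most $\Delta$, and the random combinations used by honest nodes are hidden from the adversary. (i) For every $\rho<1$ and $\varepsilon>0$, we construct codes of rate $\rho/p$, from compact hyperbolic surfaces, that detect any error above $O(N^{p/(1-\rho)+\varepsilon}\Delta)$ with any fixed confidence. (ii) For a class of adversarial utilities that includes $\log\MSE+\lambda\log\PA$, every best response is accepted with probability at least $1-\varepsilon$ and has an error of this order, up to factors polylogarithmic in the dynamic range. These bounds do not depend on the number of Sybil identities. (iii) Among linearly encoded schemes that treat the polynomial as a black box, the limiting rate $1/p$ is optimal as $N$ grows and the failure probability vanishes, and every scheme of constant rate has error $\Omega(N^p\Delta)$. Our codes therefore attain the optimal rate as $\rho\to1$ and the optimal error exponent as $\rho\to0$. In contrast, constant-rate Lagrange codes with fixed interpolation nodes amplify the noise by $e^{\Omega(N)}$, however their evaluation points are randomized.
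\end{abstract}

\section{Introduction}
Codes are used in distributed computing because they give reliability at a lower cost than replication. A Lagrange code \cite{lcc} evaluates a polynomial of degree $p$ on $K$ inputs from $(K-1)p+1$ coded evaluations, so the throughput of the network grows linearly with its size. The price is trust. To correct errors, the honest nodes must outnumber the adversarial ones by more than $(K-1)p$. Error correction for the analog version of this code \cite{alcc,borah} also needs an honest majority. In decentralized machine learning, where one party can register any number of identities, such a majority cannot be assumed.

The \emph{game of coding} of Akbari Nodehi, Cadambe, and Maddah-Ali \cite{goc} replaces the majority by an incentive. An adversary is paid only when the data collector (DC) accepts the reports, so it weighs the error it causes against the probability of acceptance, called \emph{liveness}. In \cite{sybil}, the same authors prove that one honest node is enough and that further adversarial identities leave the equilibrium unchanged. Later works treat vector outputs \cite{vector}, noise that depends on the result \cite{dependent}, unknown utilities \cite{regret}, and iterative training \cite{vista}; see also the tutorial \cite{tutorial}.

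However, the equilibria found in these works are for repetition coding. Every node performs the entire computation, and the rate is $1/N$. In this paper, we ask whether the trust assumption of \cite{sybil} is compatible with the throughput of \cite{lcc}. There are three parts to this question.
\begin{enumerate}
\item {\bf The Rate:} If the honest node performs only an $O(1/N)$ fraction of the work, the adversary must be induced to perform the rest. We show that this is impossible with a fixed code. If the honest node tosses private coins, every rate below $1/p$ is achievable, and no higher rate is achievable in large networks.
\item {\bf The Error:} In approximate computing, a lie is noticed only if it changes an honest report by more than the honest noise. We show that a Lagrange code lets the adversary hide an error that is exponentially large in $N$. We construct codes for which the hidden error is polynomial in $N$, and we show that the infimum of the exponents achievable at positive rates is exactly $p$.
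\item {\bf The Equilibrium:} Detection is useful only if the adversary chooses to keep the system live. We give one strategy for the DC that makes the liveness close to one for a whole class of utilities and for any number of adversarial nodes.
\end{enumerate}

Checking a batch of polynomial evaluations at one random point of a curve through the inputs is a known idea over finite fields \cite{williams,camelot,boneh}. With exact arithmetic, it gives rates close to $1/p$ directly, and we use the same idea. The difficulty is the noise: a nonzero polynomial has few zeros, but it can be tiny on most of its domain. Bitan \emph{et al.} \cite{bitan} address this issue for the sum-check protocol, using low-degree polynomials on the unit circle and several rounds of interaction. The game of coding has a single round. We replace the line that underlies the Lagrange code by a surface of large genus. The use of algebraic curves to multiply encoded data goes back to \cite{chud}. Here the relevant feature of the curve is its hyperbolic geometry. An error decays at most exponentially with distance, while the area within that distance grows exponentially. A large error is therefore visible on a large set.

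Section \ref{sec:model} formulates the problem and Section \ref{sec:results} states the results. Sections \ref{sec:p1}--\ref{sec:p4} prove the four theorems, and the appendices prove the supporting lemmas.

\subsection{Main Contributions of This Paper}
All results concern homogeneous polynomials of degree $p$, treated as black boxes, and linear encodings whose randomness at the honest nodes is private.
\begin{itemize}
\item We construct codes of rate $\rho/p$ that need one honest node and, at any fixed confidence, amplify the noise by $O(N^{p/(1-\rho)+\varepsilon})$ (Theorem \ref{thm:code}).
\item For adversaries that value liveness in the sense of Definition \ref{def:averse}, these codes give a nearly live outcome that is almost independent of the number of adversarial identities (Theorem \ref{thm:game}).
\item We prove that the limiting rate $1/p$ and the limiting exponent $p$ cannot be improved, that randomness is necessary, and that Lagrange codes are exponentially worse (Theorems \ref{thm:rate} and \ref{thm:error}).
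\end{itemize}

\subsection{Notation}
Random variables are bold, $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_K$ is the standard basis of $\CC^K$. The Euclidean norm is $\|\cdot\|$ and the $\ell_1$ norm is $\|\cdot\|_1$. For a function $S$, we write $\|S\|_\infty=\sup_z\|S(z)\|$. The area of a subset $\Omega$ of a surface is $|\Omega|$.

\section{Problem formulation}\label{sec:model}
There are $K$ data blocks $x_1,\dots,x_K$ in a complex vector space, and a homogeneous polynomial map $f$ of degree $p\ge1$ with values in $\CC^d$. The DC wants
\begin{align}
u_k\triangleq f(x_k),\qquad k\in[K].
\end{align}
Matrix multiplication is an example with $p=2$. A general polynomial is covered if we append a coordinate equal to $1$ to each block and let the nodes evaluate its homogenization.

Each of $N\ge 2$ nodes evaluates $f$ on $q$ coded blocks. A coded block is $\sum_k a_kx_k$, where the \emph{coding vector} $a\in\CC^K$ satisfies
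\begin{align}\label{eq:power}
\|a\|_1\le1.
\end{align}
This keeps the coded block inside every norm ball about the origin that contains the data. Without such a constraint, the noise could be scaled away. Let
\begin{align}
F(a)\triangleq f\Big(\sum_k a_kx_k\Big),
\end{align}
so that $u_k=F(e_k)$. The map $F$ can be any homogeneous polynomial map of degree $p$. The rules of the DC may depend on $p$ but not on $F$. As in \cite{lcc}, work is measured in evaluations of $f$, and the \emph{rate} is $K/(Nq)$.

A \emph{scheme} has a random seed with a public distribution. The seed determines the coding vectors $\ba_{i,j}$, for $i\in[N]$ and $j\in[q]$. The nodes are divided into a nonempty set $\mathcal H$ of honest nodes and a set $\mathcal T$ of adversarial nodes. This partition is fixed independently of the seed and is unknown to the DC. An honest node $i$ reports
\begin{align}
\mathbf y_{i,j}=F(\ba_{i,j})+\mathbf n_{i,j},\qquad \|\mathbf n_{i,j}\|\le\Delta .
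\end{align}
The adversary knows the scheme and $F$. Its strategy $g$ is any randomized map from the coding vectors of its own nodes to their reports. It sees neither the honest reports, as in \cite{sybil}, nor the honest coding vectors. Given the seed and all reports, the DC rejects, or accepts and outputs $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_K$. Let $\acc$ be the event of acceptance. Since every task should be accurate, we define
\begin{align}
\err\triangleq\max_{k\in[K]}\|\hat{\mathbf u}_k-u_k\|,\qquad
\PA(g)\triangleq\Pr(\acc),\qquad
\MSE(g)\triangleq\EE[\err^2\mid\acc].
\end{align}

We first define a property of schemes that does not involve utilities.
\begin{definition}\label{def:secure}
Let $E<\infty$. A scheme is \emph{$(E,\delta)$-secure} if the following hold for every $F$.
\begin{enumerate}
\item \emph{Completeness:} Whenever every report is within $\Delta$ of the value of $F$ at its coding vector, the DC accepts and $\err\le E$.
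\item \emph{Soundness:} For every nonempty $\mathcal H$, every honest noise bounded by $\Delta$, and every $g$, we have $\Pr(\acc,\ \err>E)\le\delta$.
\end{enumerate}
\end{definition}

In the game, the law of the honest noise is fixed, and it is known that $\|u_k\|\le M$ for some $M\ge\Delta$. The DC leads by committing to an \emph{admissible} scheme, that is, one that always accepts when all nodes are honest. This corresponds to the condition $\eta\ge2$ in \cite{sybil}. The adversary follows by choosing $g$, with $\PA(g)>0$, to maximize $Q_\AD(\MSE(g),\PA(g))$, where $Q_\AD$ is increasing in both arguments. The DC prefers a small $\MSE$ and a large $\PA$.

\begin{definition}\label{def:averse}
Let $0<\lambda\le1$. The utility $Q_\AD$ is \emph{$\lambda$-averse} if $Q_\AD(m',\alpha)\ge Q_\AD(m,1)$ implies $m'\alpha^\lambda\ge m$.
\end{definition}
The utility $\log\MSE+\lambda'\log\PA$, which is the form used in the examples of \cite{sybil}, is $\lambda$-averse whenever $\lambda'\ge\lambda$. The expected payoff $\PA\cdot(c+\MSE)$, with a reward $c\ge0$, is $1$-averse.

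\section{Main Results}\label{sec:results}
We first state what can be achieved, and then the limits that apply to all schemes.

\subsection{Achievability Results}
\begin{theorem}\label{thm:code}
Let $p\ge1$, $0<\rho<1$, and $\varepsilon>0$. There is a constant $C=C(p,\rho,\varepsilon)$ such that, for all $d\ge1$, $N\ge2$, $0<\delta<1$, and $q\ge C\ln(2/\delta)$, there is an $(E,\delta)$-secure scheme with
\begin{align}
\frac{K}{Nq}\ge\frac\rho p,\qquad
E=C\Big(N\ln\frac2\delta\Big)^{\frac{p}{1-\rho}+\varepsilon}\Delta .
\end{align}
The same values of $q$, $K$, $E$, and $\delta$ are attained with any number $N'\ge N$ of nodes.
\end{theorem}
The proof is in Section \ref{sec:p1}. The scheme is Algorithm \ref{alg}, and the work lies in constructing its inputs. For a real scalar repetition code, the codewords are the constants, and Step 3 becomes the rule $\max_i\mathbf y_i-\min_i\mathbf y_i\le2\Delta$ of \cite{sybil}.

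\begin{algorithm}[t]
\caption{Coded Computing with One Honest Node}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} A surface $X$ with \emph{data points} $P_1,\dots,P_K$ and a finite set of \emph{anchors}, a map $a:X\to\CC^K$, a linear space $V$ of functions on $X$, a constant $\Lambda$, and an integer $r<q$.
\State \textbf{Step 1:} Divide the anchors publicly among the nodes, at most $q-r$ to each. Every node also draws $r$ private points of $X$, called \emph{probes}, independently and uniformly.
\State \textbf{Step 2:} For each of its points $z$, a node reports $z$ and its value for $F(a(z))$.
\State \textbf{Step 3:} The DC accepts if and only if some $\hat S\in V^d$ is within $\Delta$ of every reported value at the corresponding point.
\State \textbf{Step 4:} If it accepts, the DC takes the such $\hat S$ of least $L^2$ norm and outputs $\hat u_k=\Lambda^p\hat S(P_k)$.
\end{algorithmic}
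\end{algorithm}

\begin{theorem}\label{thm:game}
Let $p\ge1$, $0<\rho<1$, $0<\varepsilon\le\frac12$, and $0<\lambda\le1$. There is a constant $C=C(p,\rho,\varepsilon,\lambda)$ such that, for all $d\ge1$, $N\ge2$, and $q\ge C\ln(2M/\Delta)$, there are an admissible scheme of rate at least $\rho/p$ and a number
\begin{align}
W\le C\Big(N\ln\frac{2M}{\Delta}\Big)^{\frac p{1-\rho}+\varepsilon}\Delta
\end{align}
with the following property. For every $F$ with $\max_k\|u_k\|\le M$, every nonempty $\mathcal H$, and every $\lambda$-averse utility, each strategy $g$ that the adversary weakly prefers to honest behavior satisfies
\begin{align}\label{eq:game}
\PA(g)\ge1-\varepsilon,\qquad (1-\varepsilon)W\le\sqrt{\MSE(g)}\le(1+\varepsilon)W .
\end{align}
In particular, every best response satisfies \eqref{eq:game}. The same $q$, $K$, and $W$ are attained with any number $N'\ge N$ of nodes.
\end{theorem}
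The proof is in Section \ref{sec:p2}.

\begin{remark}
The bounds in \eqref{eq:game} do not change when the adversary takes over more of the existing nodes or adds new ones, provided that one node remains honest. This is the Sybil resistance of \cite{sybil}, up to factors $1\pm\varepsilon$, at constant rate. The DC needs to know $\lambda$, but neither $Q_\AD$ nor $|\mathcal T|$. It also needs no secret. Each node can draw its own probes, and the proof allows adversarial nodes to choose theirs freely.
\end{remark}

\begin{remark}
For a real polynomial and real data, the nodes can avoid complex arithmetic. Averaging $F(a+\zeta\bar a)$ over the $(p+1)$-th roots of unity $\zeta$ gives
\begin{align}
F(a)=\frac{2^p}{p+1}\sum_{j=0}^pe^{\mathrm{i}p\theta_j}F\big(\operatorname{Re}(e^{-\mathrm{i}\theta_j}a)\big),\qquad\theta_j=\frac{\pi j}{p+1}.
\end{align}
The real vectors on the right satisfy \eqref{eq:power}. Thus $p+1$ real evaluations simulate one complex evaluation with noise at most $2^p\Delta$. Theorem \ref{thm:code} then holds over the reals, for $q$ divisible by $p+1$, with the same exponent and rate $\rho/(p(p+1))$.
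\end{remark}

\subsection{Converse Results}
The converse results already hold for scalar outputs, so we take $d=1$.

\begin{theorem}\label{thm:rate}
Every $(E,\delta)$-secure scheme satisfies
\begin{align}
\frac K{Nq}\le\frac1p+\frac1N+\delta .
\end{align}
If its coding vectors are deterministic and $\delta<1$, then its rate is at most $1/N$.
\end{theorem}
The proof is in Section \ref{sec:p3}. By Theorems \ref{thm:code} and \ref{thm:rate}, the supremum of the rates achievable as $N\to\infty$ and $\delta\to0$ is exactly $1/p$. This is also the limiting rate of a Lagrange code with no adversary.

We say that a scheme is of \emph{Lagrange type} if there are fixed distinct $\zeta_1,\dots,\zeta_K\in\CC$ and fixed nonzero weights $w_1,\dots,w_K$ with the following property. Every coding vector is a scalar multiple of $\big(w_k/(z-\zeta_k)\big)_{k\in[K]}$ for some \emph{evaluation point} $z\in\CC$, or is a multiple of some $e_k$, in which case its evaluation point is $\zeta_k$. The evaluation points and scalars may have any joint distribution, and the decoder is arbitrary. This includes Lagrange encoding \cite{lcc,alcc} and Berrut encoding \cite{berrut} of the data, scaled to satisfy \eqref{eq:power}, as well as random replication of uncoded tasks.

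\begin{theorem}\label{thm:error}
There are absolute constants $c_*,C_*>0$ for which the following holds. Let one node be honest, and let its noises be i.i.d., uniform on the disc of radius $\Delta$, and independent of the seed. For an admissible scheme, put
\begin{align}\label{eq:m1}
m_0=\frac\Delta4\Big(\frac K{4q}\Big)^p .
\end{align}
If the scheme is of Lagrange type and $K/q\ge C_*$, one may instead put
\begin{align}\label{eq:m2}
m_0=\frac\Delta4\,e^{c_*pK/q}.
\end{align}
Then there is an $F$ with $\max_k|u_k|\le M$ for which every best response under the utility $\log\MSE+\lambda\log\PA$, with $0<\lambda\le1$, has $\sqrt{\MSE}\ge\frac14\min\{m_0,M\}$. Moreover, if the scheme is $(E,\delta)$-secure with $\delta<\frac14$, then $E\ge m_0/2$.
\end{theorem}
The proof is in Section \ref{sec:p4}. At rate $\rho/p$ we have $K/q=\rho N/p$. Hence, for fixed $p$ and $\rho$, \eqref{eq:m1} is $\Omega(N^p\Delta)$ and \eqref{eq:m2} is $e^{\Omega(N)}\Delta$.

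\begin{example}
Take $p=2$, $\rho=1/5$, $M=N^{10}\Delta$, and $Q_\AD=\log\MSE+0.25\log\PA$. With $q=O(\log N)$ evaluations per node, Theorem \ref{thm:game} delivers $N/10$ times the throughput of repetition. The liveness is at least $1-\varepsilon$, and the root mean squared error is $O(N^{2.5+2\varepsilon}\Delta)$. No scheme of this rate can guarantee an error of $o(N^2\Delta)$. For large $N$, every scheme of Lagrange type of this rate has an error of at least $M/4$ for some $F$, which is comparable to ignoring the reports.
\end{example}

\begin{remark}
For a fixed $\rho>0$, the best exponent of $N$ lies between $p$ and $p/(1-\rho)$, and we do not determine it. We have not optimized the constants. The surface $X$ comes from an existence theorem, the arithmetic of the DC is taken to be exact, and the costs of encoding and decoding are not included in the rate.
\end{remark}

\section{Proof of Theorem \ref{thm:code}}\label{sec:p1}
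We fix one base surface and obtain codes of all sizes from its covers. In this section and the appendices on Lemmas \ref{lem:enc}--\ref{lem:spread}, constants may depend on $p$, $\rho$, $\varepsilon$, and the choices made on the base, but never on the cover.

\subsection{Choice of the Surface}
A \emph{surface} is a compact, connected, oriented surface of curvature $-1$, viewed also as a Riemann surface. Its Laplacian is $\nabla^2$, and $\gap(X)$ is the smallest positive eigenvalue of $-\nabla^2$ on $X$.

\begin{fact}\label{fact:gap}
There is a surface of genus two with gap larger than $1/4$ \cite{jenni}. For every surface $X_0$, every $\mu<1/4$, and every sufficiently large $n$, there is a cover of $X_0$ of degree $n$ whose eigenvalues in $[0,\mu]$ are those of $X_0$, with the same multiplicities \cite{mpvh}.
\end{fact}

Let $\chi$ denote twice the genus of $X_0$ minus two, so that $|X_0|=2\pi\chi$. For a parameter $\rho'\in(\rho,1)$, put
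\begin{align}
K_0=\Big\lceil\frac{\rho'\chi}{1-\rho'}\Big\rceil,\qquad
\ell=K_0+\chi+1,\qquad D_0=p\ell+1,\qquad\beta=\frac{p\ell}{\chi}.
\end{align}
As $\chi\to\infty$, we have $K_0/D_0\to\rho'/p$ and $\beta\to p/(1-\rho')$. We choose $\rho'$ close to $\rho$, then a small $\gamma\in(0,\frac14)$, and then $X_0$ of large genus, so that
\begin{align}\label{eq:params}
(1-2\gamma)\frac{K_0}{D_0}\ge\frac\rho p,\qquad
\beta'\triangleq\frac{1+\gamma}{1-\gamma}\,\beta\le\frac p{1-\rho}+\varepsilon,\qquad
\gap(X_0)>\frac{1-\gamma^2}4 .
\end{align}
The last condition can be met by applying Fact \ref{fact:gap} to the surface of genus two. Applying it again to $X_0$, we obtain for every $n\ge n_0$ a connected cover $X\to X_0$ of degree $n$ with $\gap(X)>(1-\gamma^2)/4$.

Every holomorphic line bundle $\mathcal M$ on $X_0$ has a Hermitian metric of constant curvature, and we always use such metrics. This means that
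\begin{align}\label{eq:curv}
\nabla^2\ln|s|=-\frac{\deg\mathcal M}{\chi}
\end{align}
for every local holomorphic section $s$ without zeros. Fix a set $\mathcal P$ of $K_0$ points and a set $\mathcal Q$ of $D_0$ points on $X_0$. Fix a line bundle $\mathcal L'$ of degree $\chi+1$, and let $\mathcal L=\mathcal L'\otimes\mathcal O(\mathcal P)$, which has degree $\ell$. Bundles, metrics, and sections keep their names when pulled back to a cover.

The \emph{data points} $P_1,\dots,P_K$ are the $K=nK_0$ points of $X$ above $\mathcal P$. The \emph{anchors} are the $nD_0$ points above $\mathcal Q$. The space $V$ consists of the holomorphic sections of $\mathcal L^{\otimes p}$ on $X$.

\subsection{Three Lemmas}
The first lemma gives an encoder that obeys \eqref{eq:power}. The second says that the anchors determine a codeword stably. Both are periodic relatives of the interpolation and sampling theorems of Seip \cite{seip}. We prove them directly in Appendices \ref{app:enc} and \ref{app:samp}, and we use a common constant $\Lambda\ge1$.

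\begin{lemma}\label{lem:enc}
There are holomorphic sections $s_1,\dots,s_K$ of $\mathcal L$ on $X$ such that $|s_k(P_k)|=1$, $s_k(P_j)=0$ for $j\ne k$, and $\sum_k|s_k(z)|\le\Lambda$ for all $z\in X$.
\end{lemma}

\begin{lemma}\label{lem:samp}
Every $S\in V^d$ satisfies $\|S\|_\infty\le\Lambda\max_Q\|S(Q)\|$, where $Q$ ranges over the anchors.
\end{lemma}

The third lemma takes the place of minimum distance. It says that a codeword stays within a factor $O(Y^{\beta'})$ of its maximum on an area of order $Y$. Its proof is in Appendix \ref{app:spread}.

\begin{lemma}\label{lem:spread}
There is a constant $c>0$ such that, for every $S\in V^d$ and $Y\ge1$,
\begin{align}
\Big|\Big\{z\in X:\ \|S(z)\|\ge e^{-2}\,Y^{-\beta'}\|S\|_\infty\Big\}\Big|\ge c\min\{|X|,Y\}.
\end{align}
\end{lemma}

\subsection{The Scheme and Its Rate}
Fix a measurable section $\xi$ of $\mathcal L$ on $X$ with $|\xi|=1$ everywhere and $\xi(P_k)=s_k(P_k)$. We identify $S\in V$ with the function $S/\xi^p$, which has the same absolute value. Define
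\begin{align}
a(z)\triangleq\frac{1}{\Lambda\,\xi(z)}\big(s_1(z),\dots,s_K(z)\big)\in\CC^K .
\end{align}
By Lemma \ref{lem:enc}, $\|a(z)\|_1\le1$ and $a(P_k)=e_k/\Lambda$. Since $F$ is homogeneous of degree $p$, the function $S_F(z)\triangleq F(a(z))$ belongs to $V^d$, and
\begin{align}\label{eq:read}
u_k=\Lambda^pS_F(P_k).
\end{align}

We run Algorithm \ref{alg} with $r=\lfloor\gamma q\rfloor$ and $n=\lfloor N(q-r)/D_0\rfloor$. Unused evaluations have the coding vector zero and are ignored. If there are $N'>N$ nodes, the additional nodes evaluate only probes. Let $C_1\ge1$ be a large constant, and assume $q\ge C_1\ln(2/\delta)$. Then $n\ge n_0$, $r\ge\gamma q/2$, and $\gamma Nq\ge D_0$. By \eqref{eq:params},
\begin{align}
K=nK_0\ge\frac{K_0}{D_0}\big((1-\gamma)Nq-D_0\big)\ge\frac{\rho}{p}Nq .
\end{align}
Since $D_0>\chi$, we also have $|X|=2\pi\chi n\le2\pi Nq$. Put
\begin{align}
Y=2\pi C_1N\ln\frac2\delta,\qquad\Gamma=e^2Y^{\beta'},\qquad E_0=10\Lambda^{p+1}\Gamma\Delta .
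\end{align}
By \eqref{eq:params}, it suffices to show that the scheme is $(E_0,\delta)$-secure.

\subsection{Completeness and Soundness}
If all reports are within $\Delta$ of $S_F$, then $S_F$ itself passes Step 3. The selected $\hat S$ is within $2\Delta$ of $S_F$ at the anchors. Lemma \ref{lem:samp} and \eqref{eq:read} give $\err\le2\Lambda^{p+1}\Delta\le E_0$. This proves completeness.

For soundness, fix an honest node $h$ and condition on everything the adversary sends. The probes of $h$ remain independent and uniform. The decoded word $\hat S$ depends on these probes, so we compare it with a word that does not. For an anchor $Q$, let $y^\circ_Q$ be the report at $Q$ if its node is adversarial, and $S_F(Q)$ otherwise. Any $\hat S$ that passes Step 3 is within $2\Delta$ of $y^\circ$ at every anchor. If no element of $V^d$ has this property, the DC rejects. Otherwise, fix one such element $S^\circ$, depending only on $y^\circ$, and let $\Phi=S^\circ-S_F$.

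On acceptance, Lemma \ref{lem:samp} gives
\begin{align}\label{eq:ref}
\|\hat S-S^\circ\|_\infty\le4\Lambda\Delta .
\end{align}
Moreover, $\|\hat S(z)-S_F(z)\|\le2\Delta$ at each probe $z$ of $h$. Hence acceptance requires
\begin{align}\label{eq:pass}
\|\Phi(z)\|\le6\Lambda\Delta\quad\text{at all $r$ probes of $h$.}
\end{align}
Consider two cases.
\begin{enumerate}
\item $\|\Phi\|_\infty\le6\Lambda\Gamma\Delta$: On acceptance, \eqref{eq:read} and \eqref{eq:ref} give $\err\le\Lambda^p(6\Gamma+4)\Lambda\Delta\le E_0$.
\item $\|\Phi\|_\infty>6\Lambda\Gamma\Delta$: By Lemma \ref{lem:spread}, each probe violates \eqref{eq:pass} with probability at least
\begin{align}
c\min\Big\{1,\frac{Y}{2\pi Nq}\Big\}=\frac{cC_1\ln(2/\delta)}{q}.
\end{align}
Since $r\ge\gamma q/2$, the DC accepts with probability at most $\exp(-\frac12c\gamma C_1\ln(2/\delta))$. This is at most $\delta$ when $C_1\ge2/(c\gamma)$.
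\end{enumerate}
In both cases, $\Pr(\acc,\ \err>E_0)\le\delta$. The argument does not require $h$ to hold any anchor, so it also covers $N'>N$. This completes the proof of Theorem \ref{thm:code}.

\section{Proof of Theorem \ref{thm:game}}\label{sec:p2}
Security makes large errors unprofitable. The adversary might still give up liveness to increase an error that is below $E$. The DC removes this incentive by masking the digits that it cannot certify.

Apply Theorem \ref{thm:code} with $\delta=(\Delta/2M)^{2/\lambda}$, for which $\ln(2/\delta)\le\frac3\lambda\ln(2M/\Delta)$. We may assume $E\ge\Delta$. Let
\begin{align}
W=\frac{5E}{\lambda\varepsilon}.
\end{align}
After accepting, the DC projects each estimate onto the ball of radius $M$, which does not increase its error. It then adds an independent random vector of norm $W$ to each estimate. The scheme is admissible by completeness.

Let $\mathbf e$ be the largest error after the projection and before the masking. Then
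\begin{align}\label{eq:mask}
|\err-W|\le\mathbf e\le2M,\qquad\Pr(\acc,\ \mathbf e>E)\le\delta .
\end{align}
Fix a strategy $g$, and put $\alpha=\PA(g)$ and $\sigma^2=\EE[\mathbf e^2\mid\acc]$. Since $\min\{1,x\}\le x^\lambda$ for $x\ge0$,
\begin{align}\label{eq:sigma}
\alpha^\lambda\sigma^2\le E^2+4M^2\alpha^\lambda\min\Big\{1,\frac\delta\alpha\Big\}\le E^2+4M^2\delta^\lambda\le2E^2 .
\end{align}
By \eqref{eq:mask} and Minkowski's inequality,
\begin{align}\label{eq:mink}
\big|\sqrt{\MSE(g)}-W\big|\le\sigma .
\end{align}
Honest behavior has $\PA=1$ and $\mathbf e\le E$, so its root mean squared error is at least $W-E$. If the adversary weakly prefers $g$, then
\begin{align}
W-E\overset{(a)}{\le}\alpha^{\lambda/2}\sqrt{\MSE(g)}\overset{(b)}{\le}\alpha^{\lambda/2}W+\sqrt2E,
\end{align}
where (a) is Definition \ref{def:averse}, and (b) uses \eqref{eq:sigma} and \eqref{eq:mink}. Thus $\alpha^{\lambda/2}\ge1-\frac{5E}{2W}=1-\frac{\lambda\varepsilon}2$, and Bernoulli's inequality gives $\alpha\ge1-\varepsilon$. In particular, $\alpha^\lambda\ge\frac12$, so \eqref{eq:sigma} gives $\sigma\le2E\le\varepsilon W$. Together with \eqref{eq:mink}, this proves \eqref{eq:game}.

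\section{Proof of Theorem \ref{thm:rate}}\label{sec:p3}
A finite multiset of nonzero vectors \emph{splits} if it can be partitioned into two nonempty parts whose spans intersect only in zero. We use the splitting theorem of Lovitz and Petrov, specialized to symmetric tensors.

\begin{fact}[{\cite[Theorem 4]{lp}}]\label{fact:split}
If nonzero vectors $b_1,\dots,b_n$ span a space of dimension $k$, and $\{b_1^{\otimes p},\dots,b_n^{\otimes p}\}$ does not split, then $n\ge p(k-1)+1$. The cases $n=1$ and $p=1$ are trivial.
\end{fact}

The homogeneous polynomials of degree $p$ are the maps $a\mapsto\varphi(a^{\otimes p})$, where $\varphi$ is a linear functional. Let node $1$ be the only honest node, let $F=0$, and fix the seed. Let $H$ be the multiset of nonzero tensors $a_{1,j}^{\otimes p}$. From the tensors $a_{i,j}^{\otimes p}$ with $i\ge2$, select greedily a basis $B$ of their span. The adversary knows $B$.

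Every $e_k^{\otimes p}$ lies in the span of $B\cup H$. Otherwise, some homogeneous $G$ vanishes at all coding vectors and has $|G(e_k)|>2E$. The all-zero reports would then be consistent with both $0$ and $G$, which contradicts completeness.

Split the multiset $B\cup H$ repeatedly until no part splits. Its span is the direct sum of the spans of the parts. A part that does not meet $H$ is linearly independent, so it consists of a single tensor $b\in B$. Call such a $b$ \emph{exposed} if some $e_k^{\otimes p}$ has a nonzero component along $b$ in this direct sum. Let $\mathbf J$ be the number of exposed tensors.

At most $q$ parts meet $H$, and together they have at most $Nq$ elements. By Fact \ref{fact:split}, their coding vectors span a space of dimension at most $Nq/p+q$. Consider a linear form that vanishes on these coding vectors and on those of the exposed tensors. Its $p$-th power vanishes at every $e_k$, because $e_k^{\otimes p}$ is a combination of the corresponding tensors. The form is therefore zero, and
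\begin{align}\label{eq:count}
K\le\mathbf J+\frac{Nq}p+q .
\end{align}

Now consider the following attack, with a parameter $t>0$. The adversary selects one tensor $b\in B$, each with probability $1/(Nq)$, and behaves honestly with the remaining probability. For each of its coding vectors $a$, it reports $t$ times the coefficient of $b$ in the expansion of $a^{\otimes p}$ in the basis $B$.

If $b$ is exposed, there is a functional $\varphi$ that equals $1$ at $b$ and vanishes on $H$ and on $B\setminus\{b\}$. All reports, including the honest ones, are then within $\Delta$ of the polynomial $a\mapsto t\varphi(a^{\otimes p})$. By completeness for this polynomial, the DC accepts, and its error with respect to the true $F=0$ is at least
\begin{align}
t\max_k|\varphi(e_k^{\otimes p})|-E .
\end{align}
The maximum is positive because $b$ is exposed. Letting $t\to\infty$, soundness and monotone convergence give $\EE[\mathbf J]/(Nq)\le\delta$. Taking expectations in \eqref{eq:count} proves the first statement.

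Finally, suppose that the coding vectors are deterministic and $K>q$. Some nonzero linear form $\psi$, known to the adversary, vanishes on all $q$ honest coding vectors. The adversary reports the values of $t\psi^p$. By the same argument, for large $t$ the DC always accepts with an error above $E$. Hence $\delta<1$ implies $K\le q$.

\section{Proof of Theorem \ref{thm:error}}\label{sec:p4}
Let node $1$ be honest. We call a homogeneous polynomial $G$ of degree $p$ \emph{hidden} if
\begin{align}\label{eq:hidden}
\Pr\Big(\sum_{j\in[q]}|G(\ba_{1,j})|\le\frac\Delta4\Big)\ge\frac34 .
\end{align}
Its \emph{size} is $\max_k|G(e_k)|$.

\subsection{Existence of a Hidden Polynomial of Size $m_0$}
Let $\mathbf m_k=\sum_j|(\ba_{1,j})_k|$. By \eqref{eq:power}, $\sum_k\mathbf m_k\le q$, so $\EE[\mathbf m_k]\le q/K$ for some $k$. By Markov's inequality, $\mathbf m_k\le4q/K$ with probability at least $\frac34$. For $G(a)=m_0a_k^p$, the sum in \eqref{eq:hidden} is at most $m_0\mathbf m_k^p$. Hence $G$ is hidden when $m_0$ is given by \eqref{eq:m1}. The case \eqref{eq:m2} is the following lemma, proved in Appendix \ref{app:lag}.

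\begin{lemma}\label{lem:lag}
A scheme of Lagrange type with $K/q\ge C_*$ has a hidden polynomial of size $\frac\Delta4e^{c_*pK/q}$.
\end{lemma}

\subsection{The Attack}
Let $0<m\le m_0$. By scaling, there is a hidden $G$ of size $m$. Fix $k$ with $|G(e_k)|=m$. In Scenario 0 we have $F=0$, and in Scenario 1 we have $F=G$. In both scenarios, the adversarial nodes report independent noise, uniform on the disc of radius $\Delta$.

Shifting this uniform law by $x$ changes it by at most $2\Delta|x|/(\pi\Delta^2)\le|x|/\Delta$ in total variation. By \eqref{eq:hidden}, the joint laws of the seed and the reports in the two scenarios are therefore within $\frac14+\frac14=\frac12$.

Let $\mathcal B$ be the event that the DC accepts and $|\hat{\mathbf u}_k|<m/2$. Scenario 0 has the law of an all-honest execution, so the DC accepts in it. If $\Pr_0(\mathcal B)\le\frac34$, then with probability at least $\frac14$ it accepts with $\err\ge m/2$ in Scenario 0. Otherwise $\Pr_1(\mathcal B)\ge\frac14$, and on $\mathcal B$ the error in Scenario 1 is at least $m/2$. Thus, for some $F\in\{0,G\}$, the strategy $g$ above satisfies
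\begin{align}\label{eq:attack}
\Pr\big(\acc,\ \err\ge m/2\big)\ge\tfrac14 .
\end{align}
Taking $m=m_0$ proves the statement on security. For the game, take $m=\min\{m_0,M\}$. For a best response $g^*$,
\begin{align}
\MSE(g^*)\ge\MSE(g^*)\PA(g^*)^\lambda\ge\MSE(g)\PA(g)^\lambda\ge\MSE(g)\PA(g)\ge\frac{m^2}{16},
\end{align}
where the last step is \eqref{eq:attack}. This completes the proof of Theorem \ref{thm:error}.

\appendices
\section{Proof of Lemma \ref{lem:enc}}\label{app:enc}
We begin with a description of sections that is used in the first three appendices. The universal cover $\mathbb H$ of $X_0$ and $X$ is the hyperbolic plane. For $v\in\mathbb H$, let $w_v$ be a conformal map from $\mathbb H$ onto the unit disc with $w_v(v)=0$. At distance $\tau$ from $v$,
\begin{align}\label{eq:disc}
|w_v|=\tanh(\tau/2),\qquad e^{-\tau}\le1-|w_v|^2\le4e^{-\tau}.
\end{align}
Also, $\nabla^2\ln(1-|w_v|^2)=-1$. Let $\mathcal M$ be a bundle on $X_0$ and let $\kappa=\deg\mathcal M/\chi$. On $\mathbb H$, it has a holomorphic section $t$ without zeros. By \eqref{eq:curv}, the function $\ln|t|-\kappa\ln(1-|w_v|^2)$ is harmonic, so it is the real part of a holomorphic function $h$. The section $t_v=te^{-h}$ satisfies $|t_v|=(1-|w_v|^2)^\kappa$. Consequently, every holomorphic section $s$ of $\mathcal M$ on $\mathbb H$ satisfies
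\begin{align}\label{eq:local}
|s|=|\psi(w_v)|\,(1-|w_v|^2)^\kappa
\end{align}
for some holomorphic function $\psi$ on the unit disc.

Now take $\mathcal M=\mathcal L'$, so that $\kappa=1+1/\chi>1$. Let $\sigma_{\mathcal P}$ be a section of $\mathcal O(\mathcal P)$ on $X_0$ whose zeros are the points of $\mathcal P$, all simple. Let $\tilde{\mathcal P}\subset\mathbb H$ be the preimage of $\mathcal P$. For $v\in\tilde{\mathcal P}$, define a holomorphic section of $\mathcal L$ on $\mathbb H$ by
\begin{align}
b_v=c_v\,\frac{t_v\,\sigma_{\mathcal P}}{w_v},
\end{align}
where $c_v>0$ is chosen so that $|b_v(v)|=1$. The number $c_v$ depends only on the image of $v$ in the finite set $\mathcal P$. The section $b_v$ vanishes on $\tilde{\mathcal P}\setminus\{v\}$. Since $|\sigma_{\mathcal P}(z)|\le C\min\{1,\dist(z,v)\}$, \eqref{eq:disc} gives
\begin{align}
|b_v(z)|\le C'e^{-\kappa\dist(z,v)}.
\end{align}

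For each $k$, choose a lift $v_k\in\mathbb H$ of $P_k$ and form the Poincar\'e series
\begin{align}
s_k(z)=\sum_{\tilde z\in\mathbb H\text{ above }z}b_{v_k}(\tilde z),\qquad z\in X .
\end{align}
All its terms lie in the fiber of $\mathcal L$ at $z$. Fix one lift $\tilde z_0$ of $z$. The deck transformations of $\mathbb H\to X$ are isometries and act simply transitively on each fiber. Hence
\begin{align}\label{eq:series}
\sum_k\sum_{\tilde z}|b_{v_k}(\tilde z)|\le C'\sum_{v\in\tilde{\mathcal P}}e^{-\kappa\dist(\tilde z_0,v)} .
\end{align}
The set $\tilde{\mathcal P}$ is uniformly separated and does not depend on $X$. A ball of radius $\tau$ has area $2\pi(\cosh\tau-1)$, so it contains $O(e^\tau)$ points of $\tilde{\mathcal P}$. Since $\kappa>1$, the right side of \eqref{eq:series} is bounded by a constant $\Lambda$, and the series converge locally uniformly. Thus each $s_k$ is holomorphic. At a data point, the only term that can be nonzero is $b_{v_k}(v_k)$, and it occurs only at $P_k$. This proves the lemma.

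\section{Proof of Lemma \ref{lem:samp}}\label{app:samp}
In this lemma and the next, it suffices to treat $d=1$. Indeed, we can project $S$ onto the direction of its value at a point where $\|S\|$ is largest. This preserves $\|S\|_\infty$ and increases no other value. We also normalize $\|S\|_\infty=1$.

Lift $S$ to $\mathbb H$ and apply \eqref{eq:local} with $\kappa=\beta$. Then $|\psi(w)|\le(16/7)^\beta$ for $|w|\le\frac34$, and Cauchy's estimate bounds $\psi'$ on $|w|\le\frac12$. Since the center $v$ is arbitrary, there is a constant $C_0$ such that
\begin{align}\label{eq:lip}
\big||S(z)|-|S(z')|\big|\le C_0\dist(z,z')\qquad\text{whenever }\dist(z,z')\le1 .
\end{align}

Let $\sigma_{\mathcal Q}$ be a section of $\mathcal O(\mathcal Q)$ on $X_0$ whose zeros are the points of $\mathcal Q$, all simple, scaled so that $|\sigma_{\mathcal Q}|\le1$. For $z\in X$, let $D(z)$ be the distance to the nearest anchor. It equals the distance from the image of $z$ to $\mathcal Q$ in $X_0$. Hence $|\sigma_{\mathcal Q}(z)|\ge c_0D(z)$ for a constant $c_0\in(0,1]$.

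Let $\theta=p\ell/D_0<1$. By \eqref{eq:curv}, the curvature terms cancel in
\begin{align}
U=\ln|S|-\theta\ln|\sigma_{\mathcal Q}|,
\end{align}
so $U$ is subharmonic away from the anchors. Put $m=\max_Q|S(Q)|$ and let $0<\eta\le1$. Where $D\le\eta$, \eqref{eq:lip} gives $|S|\le m+C_0\eta$. Where $D>\eta$, we have $|S|\le e^U$, and the maximum principle bounds $U$ by its maximum on $\{D=\eta\}$. Combining the two regions,
\begin{align}
1=\|S\|_\infty\le(c_0\eta)^{-\theta}(m+C_0\eta).
\end{align}
Since $\theta<1$, we can fix $\eta$ so that $C_0c_0^{-\theta}\eta^{1-\theta}\le\frac12$. Then $1\le2(c_0\eta)^{-\theta}m$, which proves the lemma.

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
As in Appendix \ref{app:samp}, let $d=1$ and $\|S\|_\infty=1$. Put $\tau=(\ln Y)/(1-\gamma)$ and
\begin{align}
\Omega=\big\{z\in X:\ \ln|S(z)|\ge-(1+\gamma)(1+\beta\tau)\big\}.
\end{align}
On $\Omega$ we have $|S|\ge e^{-2}Y^{-\beta'}$, so it suffices to bound $|\Omega|$ from below. For a function $\phi$ on $X$, let $A_\tau\phi(z)$ be the average of its lift over the circle of radius $\tau$ in $\mathbb H$ centered at a lift of $z$.

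We first show that many circles meet $\Omega$. By \eqref{eq:lip}, $|S|\ge1/e$ on a ball $B$ of constant radius around a maximum point of $|S|$. We take this radius below the injectivity radius of $X_0$, so that $|B|$ is a constant. In \eqref{eq:local}, the function $\ln|\psi|$ is subharmonic. Together with \eqref{eq:disc}, this gives, for $z\in B$,
\begin{align}
A_\tau(-\ln|S|)(z)\le-\ln|S(z)|+\beta\tau\le1+\beta\tau .
\end{align}
The function $-\ln|S|$ is nonnegative. By Markov's inequality,
\begin{align}\label{eq:hit}
A_\tau1_\Omega(z)\ge1-\frac1{1+\gamma}\ge\frac\gamma2,\qquad z\in B .
\end{align}

We next use the spectral gap, in the way that Golubev and Kamber \cite{gk} use it to prove cutoff. On an eigenfunction of $-\nabla^2$ with eigenvalue $s(1-s)$, the operator $A_\tau$ acts as multiplication by the spherical function \cite[Chapter 1]{iwaniec}
\begin{align}
\omega(s)=\frac1\pi\int_0^\pi\Big(e^{-\tau}\cos^2\frac t2+e^{\tau}\sin^2\frac t2\Big)^{-s}dt,
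\end{align}
which satisfies $\omega(s)=\omega(1-s)$. Let $s_0=(1-\gamma)/2$. Since $\gap(X)>s_0(1-s_0)$, every positive eigenvalue has the form $s(1-s)$ with $s_0\le\operatorname{Re}s\le\frac12$. On the real line, $\omega$ is convex and symmetric about $\frac12$. Using $\sin(t/2)\ge t/\pi$, we obtain
\begin{align}
|\omega(s)|\le\omega(\operatorname{Re}s)\le\omega(s_0)\le\frac{e^{-s_0\tau}}{\pi}\int_0^\pi\Big(\frac t\pi\Big)^{-2s_0}dt=\frac1{\gamma\sqrt Y}.
\end{align}
Thus $A_\tau$ fixes the constants and has norm at most $1/(\gamma\sqrt Y)$ on their orthogonal complement in $L^2(X)$. Integrating \eqref{eq:hit} over $B$ gives
\begin{align}
\frac\gamma2|B|\le\langle A_\tau1_\Omega,1_B\rangle\le\frac{|\Omega||B|}{|X|}+\frac{\sqrt{|\Omega||B|}}{\gamma\sqrt Y}.
\end{align}
One of the two terms on the right is at least $\gamma|B|/4$. Hence $|\Omega|\ge\gamma|X|/4$ or $|\Omega|\ge\gamma^4|B|Y/16$, which proves the lemma.

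\section{Proof of Lemma \ref{lem:lag}}\label{app:lag}
We find a group of interpolation nodes that the honest evaluation points rarely approach, and we cancel the moments of this group. The cancellation is the familiar reason why Cauchy matrices with separated nodes have low numerical rank; see \cite{pan}. For an annulus $A=\{r_1\le|z-z_0|<r_2\}$, where $r_1=0$ is allowed, let $2A=\{r_1/2\le|z-z_0|<2r_2\}$.

\begin{fact}[{\cite[Theorem 1.1]{gny}}]\label{fact:annuli}
There is an absolute constant $c_1>0$ such that, for every finite non-atomic Borel measure $\nu$ on $\CC$ and every $n\ge1$, there are $n$ annuli $A_i$ with $\nu(A_i)\ge c_1\nu(\CC)/n$ for which the sets $2A_i$ are disjoint.
\end{fact}

Let $C_*=48/c_1$, and let $100\eta$ be the smallest distance between two of the $\zeta_k$. Let $\nu$ put a unit mass uniformly on the disc of radius $\eta$ around each $\zeta_k$. Apply Fact \ref{fact:annuli} with $n=8q$. Each annulus then meets at least $c_1K/(8q)\ge6$ of these discs.

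Let $\mathbf Z_i$ be the number of honest evaluation points in $2A_i$, plus the sum of $\mathbf m_k$ over all $k$ with $\zeta_k\in2A_i$. Here $\mathbf m_k$ is as in Section \ref{sec:p4}. Since the sets $2A_i$ are disjoint, $\sum_i\mathbf Z_i\le2q$. Hence $\EE[\mathbf Z_i]\le\frac14$ for some $i$. Call this annulus $A$. With probability at least $\frac34$,
\begin{align}\label{eq:good}
\text{no honest evaluation point lies in $2A$, and }\sum_{k:\,\zeta_k\in2A}\mathbf m_k\le1 .
\end{align}

Translate so that $A$ is centered at $0$. Among the indices whose discs meet $A$, at most one has $|\zeta_k|<50\eta$. Discard it, and let $I$ be the set of remaining indices. For $k\in I$, we have $r_1-\eta\le|\zeta_k|\le r_2+\eta$ and $\eta\le|\zeta_k|/50$. Therefore
\begin{align}\label{eq:sep}
\zeta_k\ne0,\qquad r_1/1.1\le|\zeta_k|\le1.1\,r_2 ,
\end{align}
and in particular $\zeta_k\in2A$. Let $J=\lfloor(|I|-1)/2\rfloor$, which is at least $c_1K/(32q)$. Since $2J<|I|$, there are numbers $(v_k)_{k\in I}$ with $\max_k|v_k|=1$ and
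\begin{align}\label{eq:moments}
\sum_{k\in I}v_kw_k\zeta_k^{\,j}=0,\qquad-J\le j<J .
\end{align}
We use the identities
\begin{align}
\frac1{z-\zeta}&=\sum_{j=0}^{J-1}\frac{\zeta^j}{z^{j+1}}+\frac{(\zeta/z)^J}{z-\zeta},&
\frac1{z-\zeta}&=-\sum_{j=0}^{J-1}\frac{z^j}{\zeta^{j+1}}+\frac{(z/\zeta)^J}{z-\zeta},
\end{align}
the first for $|z|\ge2r_2$ and the second for $|z|<r_1/2$. With \eqref{eq:sep} and \eqref{eq:moments}, they give
\begin{align}
\Big|\sum_{k\in I}\frac{v_kw_k}{z-\zeta_k}\Big|\le0.55^J\sum_{k\in I}\Big|\frac{w_k}{z-\zeta_k}\Big|,\qquad z\notin2A .
\end{align}
Thus the linear form $\psi(a)=\sum_{k\in I}v_ka_k$ satisfies $|\psi(a)|\le0.55^J\sum_{k\in I}|a_k|$ at every coding vector whose evaluation point is outside $2A$. This includes the multiples of $e_k$ with $\zeta_k\notin2A$, at which $\psi$ vanishes. On the event \eqref{eq:good},
\begin{align}
\sum_{j\in[q]}|\psi(\ba_{1,j})|^p\le0.55^{Jp}\Big(\sum_{k\in I}\mathbf m_k\Big)^p\le e^{-Jp/2}\le e^{-c_*pK/q},\qquad c_*=\frac{c_1}{64}.
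\end{align}
Hence $G=\frac\Delta4e^{c_*pK/q}\,\psi^p$ is hidden and has the required size.

\end{document}
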